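# The First Cut Is the Dearest: Tight Bounds for Tiered Interviewing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much interviewing must a firm do before it can safely turn away its first applicant? We answer this in the tiered hiring model of Schumann, Lang, Foster and Dickerson, when a gap $\Delta$ separates the best $K\le n/2$ of $n$ applicants from the rest. As the error probability $\delta\to0$ and then $K\to\infty$, one irrevocable decision needs a budget of
$$\Big(\tfrac{8}{\sqrt[3]{3}}+o(1)\Big)\,(\ln K)^{2/3}\,\frac{\sigma^2}{\Delta^2}\ln\frac1\delta ,$$
even though the firm may choose whom to decide on. A new algorithm attains this bound, including its constant. We deduce the minimax cost and the minimax error exponent of every hiring schedule, up to universal constants. The published cost bound can be improved by a factor of order $n/(\ln K)^{2/3}$, while no algorithm can satisfy the published fixed-budget bound.

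> *"It is only the first step that costs."* – Madame du Deffand (1763)

## 1 Introduction

A firm that interviews in stages must commit early. Schumann et al. [2019] model this as a bandit problem in which each stage ends with a prescribed number of final decisions. They state upper bounds for two algorithms, CACO and BRUTaS, and give no lower bounds. Both bounds charge the first stage for all $n$ applicants, however few decisions it makes.

In this paper, we determine what early decisions cost. In units of $\sigma^2\Delta^{-2}\ln(1/\delta)$, the first $D$ decisions cost $\Theta(D+(\ln K)^{2/3})$ (§3). The second term is the price of not knowing where the gap lies. We then obtain matching upper and lower bounds for every schedule, in the probably approximately correct (PAC) setting (§4) and the fixed-budget setting (§5). All proofs are in Appendix B.

## 2 A Formal Model of Early Decisions

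This section fixes the model and reviews the closest work.

**Tiered bandits.** There are $n$ arms with unknown utilities $u(a)$. The goal is the set $M^*$ of the $K\le n/2$ highest, which we call *top* arms. In stage $i\in[m]$, a pull of $a$ costs $j_i$, carries *information* $s_i$, and returns an independent $\mathcal N(u(a),\sigma^2/s_i)$ reward. By the end of stage $i$, a total of $D_i$ arms must be accepted or rejected, where $1\le D_1<\dots<D_m=n$. Decided arms are never pulled again. This is the setting of BRUTaS. In the shortlist setting of CACO, each stage only rejects, leaving $K_i$ arms, where $n=K_0>\dots>K_m=K$.

**Gaps.** Let $\mathcal U$ be the set of instances in which:

- the $K$th and $(K+1)$th utilities differ by at least a known $\Delta$; and
- all utilities lie in a known interval of length $W\Delta$, where $1\le W\le\infty$.

The first condition says that every gap score of Schumann et al. is at least $\Delta$. It is the indifference zone of Bechhofer [1954], under which Mahamunulu [1967] studied fixed-size shortlists with non-adaptive sampling. Taking $W=\infty$ allows all real utilities, as in the theorems of Schumann et al. Taking $W=1/\Delta$ gives utilities in $[0,1]$, as in their model.

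**Cuts.** A *$(D,f)$-cut* makes decisions on $D$ arms of its choice, and *fails* if at least $f$ of them are wrong. Let $I(\delta)$ be the infimum of the information budgets with which some algorithm fails with probability at most $\delta$ on every $u\in\mathcal U$. Write $\Gamma_-$ and $\Gamma_+$ for the lower and upper limits of
$$\frac{\Delta^2\,I(\delta)}{\sigma^2\ln(1/\delta)}\qquad\text{as }\delta\to0 .$$

**Finding one good arm among many.** A cut is related to finding a few of the best arms [Chaudhuri and Kalyanakrishnan, 2019]. For $D=f=1$, the analysis of Sequential Halving by Zhao et al. [2023], applied to $2K$ arms, gives $\Gamma_+=O(\log^3 2K)$. We know of no earlier lower bound on $\mathcal U$ that grows with $K$.

The closest results concern infinitely many arms. Grossman and Moshkovitz [2016] show that a gap at a *known* location causes only constant overhead. With *no* gap, they give an algorithm with overhead $(\log\log(1/\delta))^2$. Gong and Sellke [2023] prove this order optimal and find the exact constant. Their lower bound does not apply when a gap is promised. De Heide et al. [2021] lose one logarithm when all target arms share the same mean. A gap at an *unknown* location turns out to have a rate of its own.

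**Borrowed ideas.** Tolerating a drift that is linear in the logarithm of the sample size is due to Grossman and Moshkovitz. Using slowly degrading rewards in a lower bound is due to Gong and Sellke. We also use multiplicative weights [Freund and Schapire, 1997]; Degenne et al. [2019] used such learners for pure exploration. The new ingredients are an adversary that places the gap after seeing the allocation, and an inequality (Lemma 5) showing that this adversary is asymptotically optimal.

## 3 The Price of a Single Cut

In this section, we present Hedging an Unknown Gap (HUG) and show that it is optimal.

Divide utilities by $\Delta$ and multiply each $s_i$ by $\Delta^2/\sigma^2$, so that $\sigma=\Delta=1$. Fix a target exponent $E$, and call information divided by $E$ *time*. A *batch of length $d$* pulls one arm until time $d$ has accumulated, and returns the information-weighted mean.

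HUG takes an accuracy $\varepsilon\in(0,1/100]$ and uses a sufficiently large integer $C_0=C_0(\varepsilon)$. Put $c_*=8/\sqrt[3]3=\frac23\,24^{2/3}$ and
$$P=\max\{\lceil 3K/2\rceil,\,C_0D\},\qquad \ell=\ln(P/f),\qquad \Lambda=\min\{\ell^{2/3},\,W+C_0\}.$$
If $\Lambda=\ell^{2/3}$ (the *wide case*), set $\lambda=(1-5\varepsilon)^2/(c_*\Lambda)$. Otherwise (the *narrow case*), set $\lambda=1/(200\Lambda)$. Further, let
$$\eta=\Lambda^{1/4},\qquad N=D+\frac{2f\sqrt\Lambda}{\varepsilon^2},\qquad \gamma=\frac1\ell,\qquad t_k=(1+\gamma)^k\,\frac{\Lambda^{5/4}}{P},$$
and let $k^*$ be the first $k$ with $t_k\ge 1/(f\sqrt\Lambda)$.

The candidate locations of the gap are $\Theta=(\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,2\Lambda])\cup\{\infty\}$. With $h=1-4\varepsilon$, define
$$\varphi_\theta(x)=\tfrac12\operatorname{dist}\big(x,\ \mathbb R\setminus(\theta,\theta+h)\big)^2,\qquad \varphi_\infty=0 .$$

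**Algorithm 1: HUG** (requires $P\le n$)

1. Take one batch of length $\sqrt\Lambda/P$ from each of any $P$ arms. Queue the $\lceil P/4\rceil$ lowest. Shift the origin so that the largest batch mean in the queue is $-2\varepsilon$.
2. Set $\omega_\theta=1$ for all $\theta\in\Theta$. While $Z:=\sum_\theta\omega_\theta\ge e^{-(1+\varepsilon)\eta}$, run a *trial* on the next arm in the queue:
   - Put $p_\theta=\omega_\theta/Z$ and $F=\sum_\theta p_\theta\varphi_\theta$.
   - Take fresh batches $x_0,x_1,\dots$ of lengths $d_0=t_0$ and $d_k=t_k-t_{k-1}$. After each, compute
   $$X_k=\frac1{t_k}\sum_{i\le k}d_ix_i,\qquad v_k=\frac1{2t_k}\sum_{i\le k}d_i(x_i-X_k)^2 .$$
   - End the trial as soon as one of these rules applies, checked in order:
     - **(a) False start:** $k=0$ and $X_0>0$. Change no weights.
     - **(b) Set aside:** $v_k+F(X_k)\ge\lambda$. Multiply each $\omega_\theta$ by $\exp(-\eta t_k(v_k+\varphi_\theta(X_k)))$.
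     - **(c) Finalist:** $k=k^*$. *Credit* each $\theta$ with $X_k\le\theta+h$, by multiplying $\omega_\theta$ by $e^{-\varepsilon\eta/N}$.
3. Take one batch of length $5/f$ from each finalist, and reject the $D$ lowest.

Rule (b) abandons an arm only when its rewards are unlikely, either because they drifted or because their mean lies inside a plausible gap. The weights ensure that this evidence accumulates against every location.

**Theorem 1.** *Let $1\le D\le n$ and $1\le f\le\min\{K,\lceil D/2\rceil\}$. Put $L=\ln(K/f)$ and $\Phi_f=\min\{W,L^{2/3}\}$.*

*(a) There are universal constants $c,C>0$ such that*
$$c\,(D/f+\Phi_f)\le\Gamma_-\le\Gamma_+\le C\,(D/f+\Phi_f).$$

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that whenever $W\ge L^{2/3}$,*
$$(c_*-\varepsilon)L^{2/3}-C_\varepsilon\le\Gamma_-\le\Gamma_+\le(c_*+\varepsilon)L^{2/3}+C_\varepsilon D/f .$$

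For intuition, suppose applicants first appear at distance $R$ from the borderline and drift toward it as they are interviewed. Spread over $L$ scales of sample size, this drift costs $R^2/(2L^2)$ in log-likelihood per unit of budget. A gap must also be cleared somewhere along the way, and the cheapest location costs at most about $1/(24R)$. The sum is smallest at $R^3=L^2/24$, where it equals $1/(c_*L^{2/3})$.

The new term is not confined to tiny cuts. With $K=n/2$ and $W=\infty$, deciding on $\sqrt n$ applicants with under 1% mistakes costs $(c_*+o(1))(\frac12\ln n)^{2/3}$. For utilities in $[0,1]$ and $\ln K\ge\Delta^{-3/2}$, one decision needs information $\Theta(\sigma^2\Delta^{-3}\ln(1/\delta))$, so the usual inverse square of the gap becomes an inverse cube.

## 4 Probably Approximately Correct Hiring at Least Cost

From here on, $\Phi=\Phi_1=\min\{W,(\ln K)^{2/3}\}$, and $\asymp$ hides only universal constants.

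The guarantee stated for CACO bounds its cost with probability $1-\delta$. On $\mathcal U$, any tolerance below $\Delta$ forces the output to be $M^*$. So let $T(\delta)$ be the infimum of those $T$ for which some shortlist algorithm returns $M^*$ at cost at most $T$, with probability at least $1-\delta$ on every $u\in\mathcal U$.

**Theorem 2.** *Let $r_i=\min_{b\le i}j_b/s_b$. For every shortlist schedule and all sufficiently small $\delta$,*
$$T(\delta)\asymp\frac{\sigma^2}{\Delta^2}\ln\frac1\delta\,\Big(r_1\Phi+\sum_{i=1}^m r_i\,(K_{i-1}-K_i)\Big).$$

With all gap scores set to $\Delta$, Theorem 1 of Schumann et al. has $\sum_i(j_i/s_i)K_{i-1}$ in place of the bracket. A stage therefore needs to pay only for the applicants it removes, apart from an entry fee $\Phi$ at first-stage prices.

For two stages with $j_2/s_2\le j_1/s_1$, the largest possible saving is a factor of order $n/(1+\Phi)$. It occurs when $K_1=n-1$ and $j_2/s_2\le j_1/(ns_1)$.

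## 5 The Limits of Hiring on a Fixed Budget

Now stage $i$ has budget $\bar T_i$, so the information available by its end is $I_i=\sum_{b\le i}s_b\bar T_b/j_b$. Let $P^*$ be the minimax probability over $\mathcal U$ of not returning $M^*$.

**Theorem 3.** *Fix a schedule and the proportions of the budgets, with $\bar T_1>0$. For every sufficiently large total budget,*
$$\ln\frac1{P^*}\asymp\frac{\Delta^2}{\sigma^2}\,\min_{i\in[m]}\frac{I_i}{D_i+\Phi}.$$
*This is attained by an algorithm that makes all its rejections before any acceptance.*

A firm should thus keep its cumulative information proportional to $D_i+\Phi$.

Theorem 2 of Schumann et al. asserts an exponent that is a sum over stages. On $\mathcal U$, it exceeds the exponent above once $\bar T_2/\bar T_1$ is a large enough constant. Hence no algorithm satisfies it for $m\ge2$. The discrepancy arises in the last step of their Lemma 1, where a sum over the stages so far is replaced by a sum over all stages.

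## 6 Conclusions & Open Problems

We determined the minimax cost and error exponent of tiered hiring for every schedule, up to universal constants, and the price of the first cut to leading order.

**Discussion.** The results let $\delta\to0$ with the other parameters fixed. They are worst-case over $\mathcal U$, and HUG uses $\Delta$, which CACO and BRUTaS do not. Its lower-order terms are large, so we do not propose it for practical hiring. We do not address moderate confidence, general gap profiles, or diversity objectives.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $\Delta$, $W$ | Gap, and range of utilities in units of the gap |
| $D$, $f$ | Number of decisions, and number of mistakes that counts as failure |
| $L$, $\Phi_f$ | $\ln(K/f)$ and $\min\{W,L^{2/3}\}$ |
| $E$ | Target exponent, and information per unit of time |
| $P$, $\ell$, $\Lambda$ | HUG's pool size and its versions of $L$ and $\Phi_f$ |
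| $X_k$, $v_k$ | Running mean and half-variance of a trial |
| $\lambda$ | Evidence per unit of time needed to set an arm aside |

## B Proofs

Throughout, $\sigma=\Delta=1$, so a pull lasting time $d$ has variance $1/(Ed)$.

### B.1 Lower bounds in Theorem 1

Center the known interval at $0$. Fix $\Gamma>0$, a finite $R\le W/2$, and bounded Lipschitz functions $y_a:[0,\infty)\to\mathbb R$, one for each arm.

An *outcome* consists of the times $t_a$ spent on the arms, with $\sum_at_a\le\Gamma$, together with a set of decisions. It is *$\beta$-refutable* if some $u\in\mathcal U\cap[-R,R]^n$ makes at least $f$ of the decisions wrong and satisfies
$$J(u):=\frac12\sum_a\int_0^{t_a}(y_a(t)-u(a))^2\,dt\le\beta .$$

**Lemma 1.** *Let $\beta<1$. For all large $E$, any algorithm that always halts in a $\beta$-refutable outcome fails with probability greater than $e^{-E}$ on some $u\in\mathcal U$.*

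*Proof.* Round top utilities up, and the others down, to a fine grid on $[-R,R]$ that contains both endpoints. This preserves $M^*$ and membership in $\mathcal U$. So there are $\beta'<1$ and a finite set $\mathcal U'\subset\mathcal U$, both independent of $E$, such that each outcome is $\beta'$-refuted by a member of $\mathcal U'$.

Let $Q$ be the law of the run when a pull of an arm $a$ that has already received time $t$ has mean $y_a(t)$, with the usual variance. Write $x$, $y$ and $d$ for a pull's reward, mean under $Q$, and duration. For $u\in\mathcal U'$,
$$\ln\frac{d\mathbb P_u}{dQ}=E\sum_{\text{pulls}}d\,(u(a)-y)(x-y)-\frac E2\sum_{\text{pulls}}d\,(y-u(a))^2 .$$
Under $Q$, the first term is a martingale stopped after a bounded number of pulls, with variance $O(E)$. By Chebyshev's inequality it is at least $-E^{2/3}$ with probability $1-o(1)$. The subtracted term is a Riemann sum equal to $E(J(u)+o(1))$. Both estimates are uniform over algorithms.

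Some $u\in\mathcal U'$ refutes the outcome with $Q$-probability at least $1/|\mathcal U'|$. For this $u$ and large $E$,
$$\mathbb P_u(\text{fail})\ge\frac{e^{-\beta'E-o(E)}}{2|\mathcal U'|}>e^{-E}.\qquad\square$$

**Lemma 2.** *Let $R=\frac12$. Let $y_a\equiv\frac12$ on $K-f$ arms and $y_a\equiv-\frac12$ on the rest. For every $D\ge f$, each outcome with $D$ decisions and total time at most $D/(3f)$ is $\frac56$-refutable.*

*Proof.* Start from $u=y$. Let $B$ be the $f$ least-sampled decided arms. Their total time is at most $1/3$. Give the rejected members of $B$ utility $\frac12$, and the accepted members utility $-\frac12$.

Now $K-k$ arms have utility $\frac12$, for some $0\le k\le\min\{2f,K\}$. At least $n-K\ge n/2$ arms outside $B$ have utility $-\frac12$. Raise the $k$ least-sampled of these to $\frac12$. Their total time is at most $\frac{2f}{n/2}\cdot\frac D{3f}\le\frac43$.

Then $u\in\mathcal U$, every decision in $B$ is wrong, and $J(u)\le\frac12(\frac13+\frac43)=\frac56$. $\square$

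**Lemma 3.** *Suppose $L$ exceeds a universal constant, $f\le\lceil D/2\rceil$, $1<R\le\min\{W/2,L\}$ and $\Gamma\le L$. There are functions $y_a$ for which every outcome with $D$ decisions is $\beta$-refutable, where*
$$\beta=\Gamma\Big(\frac{R^2}{2(L-8\ln L)^2}+\frac1{24(R-1)}\Big)+\frac9L. \tag{1}$$

*Proof.* Let $t_-=L^5/K$ and $t_+=1/(fL^3)$, so that $\ln(t_+/t_-)=L-8\ln L$. Let $g$ equal $R$ on $[0,t_-]$, equal $0$ on $[t_+,\infty)$, and be linear in $\ln t$ in between. As a function of $\ln t$, it is $\kappa$-Lipschitz with $\kappa=R/(L-8\ln L)$. Fix a set $H$ of $K$ arms. Put $y_a=g$ on $H$ and $y_a=-g$ elsewhere.

Any outcome contains a set $B$ of $f$ decisions of the same kind. Suppose first that they are rejections. We build $u$ in four steps.

*The drift.* Let $\mu_a$ be the average of $y_a$ over $[0,t_a]$, or $y_a(0)$ if $t_a=0$. The logarithm of a uniform point of $[0,t_a]$ has variance $1$. So $y_a$ has variance at most $\kappa^2$ on that interval, and for every $z$,
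$$\int_0^{t_a}(y_a-z)^2\,dt\le t_a\kappa^2+t_a(\mu_a-z)^2 .$$

*The gap.* For every $x$,
$$\int_{\mathbb R}\tfrac12\operatorname{dist}\big(x,\mathbb R\setminus(\theta,\theta+1)\big)^2\,d\theta=\tfrac1{24}.$$
By averaging, some $\theta\in[-R,-1]$ satisfies
$$\sum_a\frac{t_a}2\operatorname{dist}\big(\mu_a,\mathbb R\setminus(\theta,\theta+1)\big)^2\le\frac\Gamma{24(R-1)} .$$
Let $u(a)$ be a point nearest to $\mu_a$ outside $(\theta,\theta+1)$. At this point $J(u)$ is at most the first term of (1).

*The mistakes.* Reset $u(a)=0$ for $a\in B$. These arms now contribute at most $fR^2t_+/2\le1/L$ to $J$.

*The head count.* All arms of $H\cup B$ lie at or above $\theta+1$. Any other arm with $t_a\le t_-$ lies at $-R\le\theta$. So $|H|+k$ arms lie above the gap, where
$$0\le k\le f+\Gamma/t_-\le2K/L^4 .$$
Move the $k$ least-sampled arms of $H\setminus B$ to $-R$. Since $|H\setminus B|\ge K/2$, their total time is at most $2k\Gamma/K\le4/L^3$. They contribute at most $\frac12(2R)^2\cdot4/L^3\le8/L$ to $J$.

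Exactly $|H|$ arms now lie above the gap, including all of $B$. Hence $u\in\mathcal U$ refutes the outcome.

If $B$ consists of acceptances, reverse all signs and exchange $H$ with its complement. The estimates used only $|H|\ge K$, which the complement also satisfies. $\square$

*Proof of the lower bounds.* Lemmas 1 and 2 give $\Gamma_-\ge D/(3f)\ge1/3$. This proves the lower bound in (a) when $\Phi_f$ is below a universal constant.

Otherwise take $R=\Phi_f/3$ and $\Gamma=\Phi_f$. Since $R^3\le L^2/27$, the bracket in (1) is at most $1/(10R)$, so $\beta<1$. Lemma 1 gives $\Gamma_-\ge\Phi_f$. Averaging the two bounds gives the lower bound in (a).

For (b), take $R=(L^2/24)^{1/3}\le W/2$. As $L\to\infty$, the bracket in (1) equals
$$\frac{1+o(1)}{16R}=\frac{1+o(1)}{c_*L^{2/3}}.$$
So $\Gamma=(c_*-\varepsilon)L^{2/3}$ gives $\beta<1$ once $L$ is large in terms of $\varepsilon$. The constant $C_\varepsilon$ covers smaller $L$. $\square$

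### B.2 Upper bounds in Theorem 1

A batch of length $d$ and mean $x$ on arm $a$ has *energy* $d(x-u(a))^2/2$. A run is *quiet* if its total energy is at most $1$.

**Lemma 4.** *An algorithm that takes at most $\nu$ batches, with $\nu$ independent of $E$, is quiet except with probability at most $e^{-(1-o(1))E}$, uniformly in $u$.*

*Proof.* Given the past, a batch's error is centered Gaussian with variance at most $1/(Ed)$. So for $0<\mu<1$, the conditional mean of $\exp(\mu E\cdot\text{energy})$ is at most $(1-\mu)^{-1/2}$. By Markov's inequality, the run is not quiet with probability at most $(1-\mu)^{-\nu/2}e^{-\mu E}$. Take $\mu=1-1/E$. $\square$

The analysis of quiet runs is deterministic. We use one elementary fact:

$(\ast)$ If two batches of length $d$ place a top arm no higher than a non-top arm, their energies sum to at least $d/4$.

Since $\ell\ge\ln C_0$, choosing $C_0$ large makes $\ell$ and $\Lambda$ as large as we need in terms of $\varepsilon$. From $t_0=\Lambda^{5/4}e^{-\ell}/f$ and $(1+\gamma)^{\lfloor\ell^2\rfloor}\ge e^{\ell-1}$, we get
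$$1\le k^*\le\ell^2,\qquad t_{k^*}\le\frac2{f\sqrt\Lambda}.$$
Each $\varphi_\theta$ is $\frac12$-Lipschitz and at most $\frac18$. For finite $\theta$, its integral is $h^3/24$.

The key lemma says that an arm cannot drift across nearly all the weighted locations without being set aside.

**Lemma 5.** *Every finalist credits a set of locations of $p$-weight at least $\varepsilon$. In the wide case, it also satisfies $X_{k^*}\le\Lambda$.*

*Proof.* A finalist has $X_0\le0$ and $v_0=0$. It also has
$$z_k:=\lambda-v_k>F(X_k)\ge0\qquad\text{for all }k\le k^*.$$
Put $\xi_k=|X_k-X_{k-1}|$. The update formula for a weighted variance gives $v_k=v_{k-1}/(1+\gamma)+\xi_k^2/(2\gamma)$. Multiplying by $1+\gamma$ shows that
$$\frac{\xi_k^2}{2\gamma}\le\gamma v_k+v_k-v_{k-1}. \tag{2}$$
Summing over $k$ gives $\sum_k\xi_k^2\le2\gamma\lambda(\gamma k^*+1)\le4\lambda$.

Let $G$ be the integral of $F$ over the union of the segments joining consecutive $X_k$. If $\theta$ is not credited, then $X_0\le\theta$ and $X_{k^*}>\theta+h$, so this union covers $(\theta,\theta+h)$. The uncredited weight is therefore at most $24G/h^3$. It suffices to prove
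$$G\le(1-\varepsilon)h^3/24. \tag{3}$$

*Wide case.* Since $F$ is $\frac12$-Lipschitz,
$$G\le\sum_k\xi_k\big(F(X_k)+\xi_k/4\big)\le\sum_kz_k\xi_k+\lambda .$$
Let $\kappa=\sqrt{2\lambda/3}$. By the AM–GM inequality and (2),
$$\xi_k\le\frac{\gamma\kappa}2+\frac{\xi_k^2}{2\gamma\kappa}\le\frac\gamma\kappa\Big(\frac{\kappa^2}2+v_k\Big)+\frac{z_{k-1}-z_k}\kappa .$$
Multiply by $z_k=\frac32\kappa^2-v_k$ and sum over $k$, using
$$\big(\tfrac32\kappa^2-v_k\big)\big(\tfrac12\kappa^2+v_k\big)\le\kappa^4,\qquad z_k(z_{k-1}-z_k)\le\tfrac12(z_{k-1}^2-z_k^2).$$
Because $\gamma k^*\le\ell$, this gives
$$G\le\ell\kappa^3+\frac{\lambda^2}{2\kappa}+\lambda .$$
By the choice of $\lambda$, we have $\ell\kappa^3=(1-5\varepsilon)^3/24\le(1-\varepsilon)^3h^3/24$. The other two terms tend to $0$ as $\Lambda$ grows, so (3) holds. By Cauchy–Schwarz, $X_{k^*}\le\sum_k\xi_k\le2\ell\sqrt\lambda\le\Lambda$.

*Narrow case.* Here $\gamma\le\Lambda^{-3/2}\le\lambda$, so $\xi_k^2\le2\gamma v_k\le2\lambda^2$. Hence $F\le2\lambda$ on every segment. Since $F$ vanishes outside $[0,2\Lambda+1]$, we get $G\le2\lambda(2\Lambda+1)\le1/40$. This implies (3), because $\varepsilon\le1/100$. $\square$

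**Lemma 6.** *On a quiet run, HUG does not exhaust its queue. It rejects $D$ arms, fewer than $f$ of them top, in time at most*
$$(1+4\varepsilon)/\lambda+O_\varepsilon(\Lambda^{3/4}+D/f).$$

*Proof.* **Screening.** In Step 1, at most $\rho=2P/(\varepsilon^2\sqrt\Lambda)$ batch means err by more than $\varepsilon$. At least $P/3$ of the $P$ arms are non-top, and $P/3-\rho\ge P/4$.

Let $\theta^*$ be the largest non-top utility. Then at least $\lceil P/4\rceil$ batch means are at most $\theta^*+\varepsilon$. In the shifted coordinates, it follows that $\theta^*\ge-3\varepsilon$. Also, all but at most $\rho$ queued arms have utility at most $-\varepsilon$.

**The true location.** Let $\theta^\circ$ be the least nonnegative multiple of $\varepsilon$ that is at least $\theta^*$. Then $\theta^\circ\le\theta^*+3\varepsilon$. So non-top utilities are at most $\theta^\circ$, and top utilities are at least $\theta^\circ+h+\varepsilon$.

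In the narrow case, $\theta^\circ\le W\le\Lambda$, because some utility is at most $-\varepsilon$. In the wide case, replace $\theta^\circ$ by $\infty$ if it exceeds $2\Lambda$. Now $\theta^\circ\in\Theta$, and it has two properties.

1. A trial of arm $a$ that ends at step $k$ has energy
$$t_k\big(v_k+\tfrac12(X_k-u(a))^2\big)\ge t_k\big(v_k+\varphi_{\theta^\circ}(X_k)\big).$$
2. A top finalist that credits $\theta^\circ$ has $u(a)-X_{k^*}\ge\varepsilon$. For $\theta^\circ=\infty$, this follows from $X_{k^*}\le\Lambda$ and $u(a)>2\Lambda$. Its trial has energy at least $\varepsilon^2/(2f\sqrt\Lambda)$, so there are at most $N-D$ such finalists.

**The total weight.** We have $\eta t_k\varphi_\theta\le\varepsilon$, and $e^{-z}\le1-(1-\varepsilon)z$ on $[0,\varepsilon]$. So rule (b) multiplies $Z$ by at most
$$e^{-\eta t_kv_k}\big(1-(1-\varepsilon)\eta t_kF(X_k)\big)\le e^{-(1-\varepsilon)\eta\lambda t_k}.$$
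By Lemma 5 and $\varepsilon\eta\le N$, rule (c) multiplies $Z$ by at most
$$1-\varepsilon(1-e^{-\varepsilon\eta/N})\le e^{-\varepsilon^2\eta/(2N)} .$$
Initially $Z=|\Theta|\le e^{\varepsilon\eta}$. Let $S$ be the time spent so far on arms set aside, and $n_F$ the number of finalists so far. Whenever the loop condition holds,
$$(1-\varepsilon)\lambda S+\frac{\varepsilon^2n_F}{2N}\le1+2\varepsilon .$$
Allowing for one last trial, we always have
$$S\le(1+4\varepsilon)/\lambda+t_{k^*},\qquad n_F\le3N/\varepsilon^2. \tag{4}$$

**The queue.** A false start on an arm of utility at most $-\varepsilon$ has energy at least $t_0\varepsilon^2/2$. So there are at most $\rho+2/(\varepsilon^2t_0)$ false starts, and they take time $O_\varepsilon(\Lambda^{3/4})$. The total number of trials is at most
$$\frac S{t_0}+n_F+\rho+\frac2{\varepsilon^2t_0}=P\cdot O_\varepsilon\big(\Lambda^{-1/4}+C_0^{-1}+\sqrt\Lambda\,e^{-\ell}\big),$$
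where the implied constant does not depend on $C_0$. For large $C_0$ this is below $P/4$, so the loop ends before the queue does.

**The output.** When the loop ends, $\omega_{\theta^\circ}<e^{-(1+\varepsilon)\eta}$. By property 1, the factors applied to $\omega_{\theta^\circ}$ by rule (b) have product at least $e^{-\eta}$. Hence $\theta^\circ$ was credited more than $N$ times. By property 2, at least $D$ finalists are non-top.

If Step 3 rejects $k$ top arms, it spares at least $k$ non-top finalists. Pairing them and applying $(\ast)$ gives $5k/(4f)\le1$, so $k<f$.

The total time is at most $\sqrt\Lambda+S+O_\varepsilon(\Lambda^{3/4})+n_F(t_{k^*}+5/f)$, and (4) gives the stated bound. $\square$

To enforce a hard budget, stop HUG and reject arbitrary arms if it cannot continue or would exceed this time. A quiet run is never stopped, since continuing it with noiseless batches would contradict Lemma 6.

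If $P>n$, then $n<C_0D$, and we use the *uniform rule* instead. It takes a batch of length $9/f$ from every arm, accepts the $K$ highest, and rejects the rest. This takes time $O_\varepsilon(D/f)$. By $(\ast)$, a quiet run rejects at most $4f/9$ top arms, and so makes fewer than $f$ mistakes in all. Keep any $D$ of its decisions.

*Proof of the upper bounds.* The number of batches is bounded independently of $E$, so rounding them to whole pulls adds $O(1)$ information. By Lemma 4, $\Gamma_+$ is at most the time bound of the procedure used.

Since $\ell\le L+\ln(2C_0D/f)$, we have $\Lambda\le\Phi_f+O_\varepsilon(D/f)$. Taking $\varepsilon=1/100$ proves (a).

For (b), run HUG with $W=\infty$, which is the wide case. Its time is at most $(1+O(\varepsilon))c_*L^{2/3}+O_\varepsilon(D/f)$. Rescaling $\varepsilon$ completes the proof. $\square$

### B.3 Proof of Theorem 3

*Impossibility.* The first $i$ stages form a $(D_i,1)$-cut with information at most $I_i$, and any wrong decision spoils the output. So Theorem 1(a) gives $\ln(1/P^*)=O(I_i/(D_i+\Phi))$ for every $i$.

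*Algorithm.* Fix $\varepsilon=1/100$ and $f=1$, and put $q_k=2^k\lceil1+\Phi\rceil$. For $k=0,1,\dots$, as long as $q_k\le n/(8C_0)$, use HUG to reject $q_k$ of the remaining arms. At least $3n/4$ arms always remain, so HUG's pool is available. At the first $k$ with $q_k>n/(8C_0)$, finish with the uniform rule, listing its rejections first.

If the whole run is quiet, every decision is correct. Round $k$ takes time $O(q_k)$. Summing the geometric series, the first $D$ decisions are known by time $C_1(D+\Phi)$, for every $D$ and a universal $C_1$.

Run this procedure across the stages, using the pulls that each stage affords, and announce the decisions in order as they fall due. Choose
$$E=\min_i\frac{I_i}{2C_1(D_i+\Phi)} .$$
Rounding loses only $O(1)$ information, so every deadline is met when the budget is large. By Lemma 4, the error probability is at most $e^{-E/2}$. $\square$

### B.4 Proof of Theorem 2

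Let $E=\ln(1/\delta)$.

*Algorithm.* Let $C_2$ be a large universal constant. Buy information $C_2E\Phi$ in stage 1. For each $i$, buy a further $C_2E(K_{i-1}-K_i)$ in a stage $b\le i$ with $j_b/s_b=r_i$. This has the stated cost.

We have $D_i=n-K_i$ for $i<m$, and $D_m=n\le2(n-K_m)$. Hence $I_i\ge C_2E(D_i+\Phi)/2$ for all $i$. The algorithm of Theorem 3 rejects first, so it is a shortlist algorithm, and it errs with probability at most $\delta$.

*Impossibility.* Take an algorithm that returns $M^*$ at cost at most $T$ with probability at least $1-\delta$. Stop its pulls before the cost exceeds $T$, and finish arbitrarily. It still errs with probability at most $\delta$.

Its first stage is a cut with information at most $T/r_1$. By Theorem 1(a), $T=\Omega(r_1\Phi E)$.

Next, suppose that $T\le\frac E3\sum_ir_i(K_{i-1}-K_i)$. Let $\hat I_i$ be the information actually used through stage $i$, and put $\hat I_0=0$ and $r_{m+1}=0$. Summation by parts gives, on every run,
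$$\sum_i(r_i-r_{i+1})\hat I_i=\sum_ir_i(\hat I_i-\hat I_{i-1})\le T\le\frac E3\sum_i(r_i-r_{i+1})(n-K_i).$$
The coefficients $r_i-r_{i+1}$ are nonnegative and not all zero. So some stage ends with $\hat I_i\le E(n-K_i)/3$.

Halt at the end of the first such stage. By Lemma 2 with $f=1$, the outcome is always $\frac56$-refutable. Lemma 1 with $\Gamma=n/3$ then gives an error probability above $\delta$, a contradiction. Averaging the two lower bounds on $T$ proves the theorem. $\square$
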